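# On Computational Limits of Exact FlowAR Models: Sequential Hardness and Quartic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowAR is defined over the real numbers, but its known upper bounds need extra assumptions. The $\mathsf{TC}^0$ bound rounds every operation, and the almost quadratic algorithm assumes that layer normalization never enlarges an error. We give conditional lower bounds showing that neither assumption can be removed.

First, we construct FlowAR models with weights in $\{0,\pm1\}$ whose exact output, even within error $1/2$, solves bipartite matching with binary weights. With $O(\log n)$ scales, evaluation is therefore hard for the comparator-circuit class $\mathsf{CC}$, which is conjectured not to be contained in $\mathsf{NC}$. If the uniform $\mathsf{TC}^0$ bound held for exact models with $O(1)$ scales, every problem in $\mathsf{CC}$ could be solved on length-$m$ inputs in space $m^{\varepsilon}$, for every $\varepsilon>0$.

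Second, under SETH, exact evaluation of an $n\times n$ output needs $n^{4-\varepsilon}$ time. This holds with one scale, a constant number of channels depending on $\varepsilon$, and entries bounded by $1$.

## 1 Introduction

Visual autoregressive (VAR) models generate an image from coarse scales to fine ones [TJY+24]. FlowAR [RYH+24] ends each scale with a flow-matching layer. Cao et al. [CGK+25] formalized this architecture as a map between real tensors and proved two upper bounds for a constant number of scales. The model is in uniform $\mathsf{TC}^0$ (their Theorem 4.9). With $O(\log n)$ channels and entries of size $o(\sqrt{\log n})$, it can be approximated in $n^{2+o(1)}$ time (their Theorem 5.8).

The first theorem simulates floating-point arithmetic with $\mathrm{poly}(n)$ bits. The second rests on their Lemma D.7, which assumes that layer normalization does not increase errors. Both restrictions look technical, which suggests a question:

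> *Do the two upper bounds hold for the real-valued FlowAR model itself?*

We give conditional negative answers. Softmax can create numbers such as $e^{-2^j}$ at many widely separated magnitudes. Further attention layers combine them into a determinant. Its largest surviving term records a greedy computation, and one layer normalization turns the sign of that term into a pixel equal to $\pm1$.

Our contributions are as follows.

- **Circuit complexity lower bound.** A fixed model with $3\Delta+1$ scales solves weighted matching instances of length $m$ at resolution $n=2^{O(\Delta+m^{1/\Delta}\log m)}$ (Theorem 4.6). This gives $\mathsf{CC}$-hardness for $O(\log n)$ scales and an obstruction to $\mathsf{TC}^0$ for $O(1)$ scales (Corollary 4.7).
- **Limit of the efficient criteria.** Under SETH, bounded entries and constantly many channels do not give a fixed polynomial saving over quartic time (Theorem 5.3).

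The reductions are unconditional. The conclusion for $O(1)$ scales needs a stronger hypothesis than $\mathsf{CC}\not\subseteq\mathsf{NC}$, stated in Section 3.3. The first result uses inputs of large magnitude, and the second uses small inputs with $n^{\varepsilon}$ bits. Both use layer normalization as defined in [CGK+25], with no constant added to the variance.

**Roadmap.** Section 2 reviews related work, and Section 3 fixes the model and hypotheses. Section 4 builds the matching reduction one module at a time. Section 5 proves the time lower bound. Section 6 concludes.

## 2 Related Work

**Circuit complexity of attention.** Log-precision transformers lie in uniform $\mathsf{TC}^0$ [MS23], and padding gives matching lower bounds [MS25, SMCS26]. Chiang [Chi25] extended the upper bound to polynomial precision, and to exact softmax transformers with margin $2^{-\mathrm{poly}(n)}$ and stabilized normalization. Without these conditions, Dooley et al. [DYZ+26] bound the VC dimension of real-valued transformers. Ehrmuth and Strieker [ES26] simulate constant-depth arithmetic circuits with binary products by average-hard attention. We know of no earlier $\mathsf{CC}$-hardness result for logarithmic-depth attention, or of a comparable obstruction at constant depth.

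**Fine-grained complexity of attention.** Alman and Song [AS23] found the $\sqrt{\log n}$ entry threshold. Gupta et al. [GHS+25] proved hardness for large entries in dimension $2^{O(\log^* n)}$. Haverbeck et al. [HAP+26] ruled out coarse approximation outside the known tractable regimes. Our bound has bounded entries and constant dimension together.

**Techniques we borrow.** Storing weights in exponents goes back to Yuval [Yuv76], and for matchings to [MVV87]. Products from finite differences appear in [LTR17], and amplification by layer normalization in [CC22]. The block recursion for matrix products is standard. Section 5 uses Sherstov's robust polynomials [She13] and the idea of extracting polynomial kernels from precise kernel sums [ACSS20].

## 3 Preliminary

Section 3.1 gives notation, Section 3.2 recalls the model, and Section 3.3 lists the hypotheses and cited results.

### 3.1 Notations

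We write $[M]=\{1,\dots,M\}$, use $\log$ for the base-2 logarithm, and use $\circ$ for the entrywise product. Running time counts bit operations. We use the standard fact that changing each logit by at most $\eta$ changes a softmax vector by at most $2\eta$ in $\ell_1$.

### 3.2 The Exact FlowAR Model

We follow Appendix B of [CGK+25] with base factor 2. Tokens are rows in $\mathbb R^c$, and
$$\mathsf{Attn}(X)=\mathrm{softmax}(XW_QW_K^\top X^\top)XW_V,\qquad \mathsf{FFN}(X)=X+\mathrm{ReLU}(XW_1+b_1)W_2+b_2 .$$
The map $\mathsf{LN}$ subtracts a token's mean and divides by its standard deviation. Upsampling $\phi$ replaces each token by a $2\times2$ block of copies. This is what their Definition B.1 gives for an interpolating bicubic kernel.

**Definition 3.1 (FlowAR).** The input $Z_{\rm init}$ is an $M\times M$ grid of tokens. At scale $i\in[K]$, let
$$Z_i=\mathsf{Concat}(Z_{\rm init},\phi(\tilde Y_1),\dots,\phi(\tilde Y_{i-1})).$$
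The tokens in the last part are *current*. Let $\hat Y_i$ be $\mathsf{FFN}_i(\mathsf{Attn}_i(Z_i))$ restricted to them.

The flow-matching layer obtains $\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma_1,\gamma_2$ as tokenwise affine functions of $\hat Y_i+t_i\mathbf 1$. With Gaussian noise $F^0$ and $F=t_i\hat Y_i+(1-t_i)F^0$, it computes
$$F'=\mathsf{Attn}(\gamma_1\circ\mathsf{LN}(F)+\beta_1)\circ\alpha_1,\qquad \tilde Y_i=\mathsf{MLP}(\gamma_2\circ\mathsf{LN}(F')+\beta_2)\circ\alpha_2,$$
where $\mathsf{MLP}$ is affine. The output $\tilde Y_K$ has side $n=2^{K-1}M$.

**Definition 3.2 (Exact evaluation).** Given $Z_{\rm init}$, return every entry of the real-valued output within additive error $1/2$. It is promised that $\mathsf{LN}$ is never applied to a constant vector.

Our models have $t_i=0$. On our inputs they satisfy the promise almost surely, and their outputs do not depend on the noise.

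### 3.3 Hypotheses and Cited Results

**Definition 3.3 (Match).** The input, of length $m$, is a bipartite graph with ordered edges $e_1,\dots,e_g$, integer weights $\omega_t\ge0$ in binary, and a marked edge. Put $\omega'_t=2^g\omega_t+2^{g-t}$. Distinct edge sets have distinct $\omega'$-weights. Decide whether the marked edge lies in the matching $\mathcal M^*$ of maximum $\omega'$-weight.

When all $\omega_t=0$, $\mathcal M^*$ is the greedy, or lexicographically first, maximal matching. This case is complete under logspace reductions for $\mathsf{CC}$, the class of problems reducible to evaluating comparator circuits. So is stable marriage [MS92, CFL14]. It is conjectured that $\mathsf{CC}\not\subseteq\mathsf{NC}$ [CFL14].

For a constant number of scales we need the following stronger statement, which is our own formulation.

**Hypothesis 3.4.** For some $\varepsilon>0$, Match is not in $\mathsf{DSPACE}(m^\varepsilon)$.

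Even for greedy matching, the best space bound we know is $\tilde O(\sqrt m)$ [MS92, Wil25].

**Lemma 3.5 ([MV97]).** The determinant of a $q\times q$ matrix $\Phi$ is the $(1,1)$ entry of a product of $O(q)$ matrices of order $O(q^2)$. Each of their entries is $0$, $\pm1$ or an entry of $\Phi$, in a pattern computable in logarithmic space.

**Lemma 3.6 ([Wil05, IPZ01]).** Assume the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is $C$ such that no $O(N^{2-\varepsilon})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair, one vector from each set.

## 4 Complexity of the Exact FlowAR Architecture

Section 4.1 configures the flow-matching layer. Section 4.2 shows that a fixed model runs simple parallel programs, which we call schedules. Sections 4.3 and 4.4 reduce Match to a schedule. Section 4.5 proves the main theorem, and Section 4.6 locates the source of the hardness.

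### 4.1 Computing Copies and Signs with the Flow-Matching Layer

**Lemma 4.1.** Let $c$ be even and $\chi=(1,-1,\dots,1,-1)$. With weights in $\{0,\pm1\}$, a flow-matching layer can act in either of two modes.

- *Copy:* it outputs $\hat Y$.
- *Sign:* it outputs $\mathrm{sgn}(y)\chi$ at each token, where $y\ne0$ is a chosen channel of $\hat Y$.

*Proof.* Take $\gamma_1=0$, $\beta_1=\alpha_2=\mathbf 1$, $W_Q=W_K=0$, and let $W_V$ and $\mathsf{MLP}$ be identities. Then $F'=\alpha_1$. To copy, take $\alpha_1=\chi$, $\gamma_2=0$ and $\beta_2=\hat Y$. For the sign, take $\alpha_1=y\chi$, $\gamma_2=\mathbf 1$ and $\beta_2=0$, and note that $\mathsf{LN}(y\chi)=\mathrm{sgn}(y)\chi$. ∎

### 4.2 Computing Schedules with a Fixed Model

The attention in Definition 3.1 has no residual connection, so it mixes a token's instructions along with its data. The two rules below let the instructions survive.

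**Definition 4.2 (Schedule).** A schedule has $K$ steps and positions $j\in[M]$ with initial integer values $x_j$. At step $i$, the positions are partitioned into *groups*. Position $j$ has a *label* $s_{ij}\in\{0,\pm1\}$ and a *source* group. If its source is not its own group, we say that $j$ *reads*.

Let $N_i(j)$ be the union of the group and the source of $j$. All values are updated simultaneously by
$$x_j\leftarrow\frac{\sum_{l\in N_i(j)}s_{il}e^{x_l}}{\sum_{l\in N_i(j)}e^{x_l}}\quad\text{if } i\equiv1 \pmod 3,\qquad x_j\leftarrow\frac{\sum_{l\in N_i(j)}x_l}{|N_i(j)|}\quad\text{otherwise.}$$
We call these *exponential* and *averaging* steps. Two rules apply.

- **(R1)** Positions that share a group at some step have the same group and label at every later step.
- **(R2)** A position reads at most once, and only at an averaging step. It is then alone in its group, and its source has at least two members.

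In particular, the members of a source do not read at that step or later.

**Lemma 4.3 (Schedule simulation).** For each $K$ there is a $K$-scale model $\mathcal F_K$, with weights in $\{0,\pm1\}$ and $c=(K+1)(11K+2)$, that has the following property.

Suppose a $K$-step schedule has initial values of magnitude at most $L$, where $L\ge1$, and all final values of magnitude at least $e^{-L}$. Let $\Lambda\ge\max\{4L,M,10^4K^2\}$ be a power of two. Then there is an explicit $M\times M$ input on which the pixels descending from column $j$ equal $\mathrm{sgn}(x_j^{\rm final})\chi$. Each input entry is an initial value, or an integer of magnitude at most $34M^5$, possibly multiplied by $\Lambda$.

*Proof.* **Records.** Name each group by its least member. Suppose that at step $i$, position $j$ has group $u$ and source $v$. Its *instruction* $I_{ij}\in\mathbb Z^{11}$ consists of:

- a query, namely the five coefficients of $\Lambda\big(1-(z-u)^2(z-v)^2\big)$ as a polynomial in $z$;
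- a key $(1,u,u^2,u^3,u^4)$;
- the label $s_{ij}$.

The *record* of $j$ before step $i$ has $11K+2$ entries: the present value $x_j$, the constant $1$, and $K$ slots of length 11. Slots $h<i$ are zero. Slot $h\ge i$ holds $I_{hj}$, with one exception. If $j$ reads at a step in $[i,h)$ from a source with $T$ members, the slot holds
$$(T+1)I_{hj}-T\,I_{hl},\tag{1}$$
where $l$ is any member of that source. By (R1) and (R2), the choice of $l$ does not matter.

Slot $i$ always holds $I_{ij}$. Apart from the factor $\Lambda$, instruction entries are at most $17M^4$ in magnitude, and $2T+1\le2M$. So all record entries are at most $\Gamma:=34\Lambda M^5$ in magnitude.

**The model.** Divide the channels into $K+1$ blocks of length $11K+2$. Every token in column $j$ of $Z_{\rm init}$ holds the initial record of $j$ in block 1.

At scale $i$, attention reads only block $i$ and writes only block $i+1$. The logit from $j$ to $l$ is the inner product of the query of $j$ and the key of $l$, both taken from slot $i$. At exponential steps, the product $1\cdot x_l$ is added.

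The value matrix copies the constant and the slots $h>i$. Into the value coordinate it copies $s_{il}$ at exponential steps and $x_l$ at averaging steps. All three attention matrices have entries in $\{0,1\}$.

Every FFN is the identity. The flow-matching layers copy, except the last, which takes the sign of the value coordinate. The number $c$ is even, so Lemma 4.1 applies.

**Ideal attention.** Suppose the current tokens hold the correct records. Older tokens vanish on block $i$, so they receive logit 0. A current token of position $l$ receives logit at most $L$ if $l\notin N_i(j)$. If $l\in N_i(j)$, it receives $\Lambda+x_l$ or $\Lambda$, according to the type of step.

Each position has $4^{i-1}M$ current copies. Hence attention restricted to $N_i(j)$ performs exactly the required update of $x_j$. It also updates each slot $h>i$ correctly:

- If $N_i(j)=\{j\}$, the slot is unchanged.
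- If $j$ is in a larger group, all members hold the same vector $I_{hj}$.
- If $j$ reads, then (1) is averaged with $T$ copies of $I_{hl}$, which gives $I_{hj}$.

**Errors.** There are at most $\frac43\cdot4^{i-1}M^2$ tokens. So the attention mass outside $N_i(j)$ is at most $\frac43Me^{2L-\Lambda}$. It changes each output coordinate by at most $2\Gamma$ times this amount, which is at most $\Gamma^2e^{-\Lambda/2}$.

Now suppose the current records have entrywise error at most $\eta_i\le1$. A logit is a sum of at most six products, so it moves by at most $18\Gamma\eta_i$. The output then moves by at most $\eta_i+36\Gamma^2\eta_i$. We may therefore take
$$\eta_1=0,\qquad \eta_{i+1}=37\Gamma^2\eta_i+\Gamma^2e^{-\Lambda/2}.$$
Since $38\Gamma^2\le\Lambda^{15}$ and $15K\ln\Lambda\le15K\sqrt\Lambda<\Lambda/4$, every $i\le K+1$ satisfies
$$\eta_i\le(38\Gamma^2)^Ke^{-\Lambda/2}<e^{-\Lambda/4}\le e^{-L}.$$
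Thus every final value is nonzero and has the correct sign. ∎

### 4.3 Computing Matrix Products with Schedules

**Lemma 4.4.** Let $r\ge2$, $\Delta\ge1$ and $d=r^\Delta$. Let $A_1,\dots,A_d$ be $w\times w$ matrices whose entries have the form $\sigma e^\lambda$, with $\sigma\in\{0,\pm1\}$ and integer $0\le\lambda\le2^b$. Suppose that $P=(A_1\cdots A_d)_{11}$ satisfies $|P|\ge1$.

Then there is a schedule with $3\Delta+1$ steps and $M$ positions, where $\max\{d,2^r\}\le M=O(d(2w)^{r+1})$, in which a designated position ends with the sign of $P$. It satisfies the conditions of Lemma 4.3 with $L=O(d^2w2^b)$.

*Proof.* Let $H$ be the least power of two with $H\ge8dw2^b$, and put $\mu=e^{2^b-H}$.

**Cells.** For $0\le t\le\Delta$, cut the matrix sequence into blocks of length $r^t$. Each entry of each block product gets its own set of positions, called a *cell of level $t$*. At level $\Delta$ we keep only the cell for $P$.

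Until it is used, a position is alone in its group and has value 0. Groups stay as they are unless we merge them. Labels are 0 unless specified. At the last step, all positions outside the level-$\Delta$ cell get label 1, so they end with value 1.

The level-0 cell for $\sigma e^\lambda$ has two positions, with initial values $\lambda$ and $H$. Step 1 merges them, with labels $\sigma$ and $0$. Their common value becomes
$$e^{-H}\cdot\sigma e^\lambda\cdot(1+e^{\lambda-H})^{-1}.\tag{2}$$

An entry at level $t\ge1$ is a sum, over index tuples $J\in[w]^{r-1}$, of products of $r$ entries at level $t-1$. Write $x_{J,1},\dots,x_{J,r}$ for the values of the corresponding cells. The new cell has positions $(J,S,k)$, where $S\subseteq[r]$ and $k\in[r]$. It is processed in three steps.

1. At step $3t-1$, position $(J,S,k)$ reads the cell holding $x_{J,k}$ if $k\in S$.
2. At step $3t$, positions with equal $(J,S)$ merge.
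3. At step $3t+1$, the whole cell merges, with labels $(-1)^{r-|S|}$.

Rules (R1) and (R2) hold, and summing the cell sizes gives the bounds on $M$.

All cells of level $t-1$ have the same size $T$. After step $3t$, group $(J,S)$ therefore has value $\kappa_t\sum_{k\in S}x_{J,k}$, where $\kappa_t=T/(r(T+1))\in[1/(2r),1/r]$. Summing over $S$, the value of the cell after step $3t+1$ is
$$\frac{\sum_J\prod_k\big(e^{\kappa_tx_{J,k}}-1\big)}{\sum_J\prod_k\big(e^{\kappa_tx_{J,k}}+1\big)}.\tag{3}$$

**One level.** For real $y$, we have $e^y-1=ye^{\xi}$ and $e^y+1=2e^{\xi'}$ with $|\xi|,|\xi'|\le|y|$. So if all $|x_{J,k}|\le\mu$, then (3) equals
$$(\kappa_t/2)^rw^{1-r}\sum_J\rho_J\prod_kx_{J,k},\qquad \rho_J\in[e^{-2\mu},e^{2\mu}].\tag{4}$$
Both (2) and (4) have magnitude at most $\mu$, so this applies at every level.

**All levels.** Set $\theta_0=e^{-H}$ and $\theta_t=(\theta_{t-1}\kappa_t/2)^rw^{1-r}$. Expand an entry of a block product as a sum over paths. By induction, its cell holds $\theta_t$ times this sum, with each path multiplied by a factor in $[e^{-\epsilon_t},e^{\epsilon_t}]$. Here $\epsilon_0=\mu$ and $\epsilon_t=r\epsilon_{t-1}+2\mu$, so $\epsilon_t\le(3r^t-2)\mu$.

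There are at most $w^d$ paths, each of magnitude at most $e^{d2^b}$. The value $x$ of the last cell therefore satisfies
$$|x/\theta_\Delta-P|\le6d\mu\,w^de^{d2^b}\le\tfrac12,$$
because $H\ge(d+1)2^b+d\ln w+\ln(12d)$. Hence $x$ has the sign of $P$, and $|x|\ge\theta_\Delta/2$.

Finally, $\ln(1/\theta_\Delta)\le dH+2d\ln(4rw)\le\frac32dH$. So $L=2dH$ suffices. ∎

### 4.4 Computing Matchings with Matrix Products

**Lemma 4.5.** From a Match instance of length $m$, one can compute in logarithmic space a matrix $\Phi$ of order $O(m)$, with entries as in Lemma 4.4 and $b=O(m)$. It satisfies $\det\Phi\le-1$ on yes-instances and $\det\Phi\ge1$ on no-instances.

*Proof.* Let $B$ be the least power of two with $B\ge2g+2$. Let $X$ be the biadjacency matrix with entry $e^{B\omega'_t}$ at edge $e_t$. Let $\tilde X$ be $X$ with the marked entry negated, and put
$$\Phi=\begin{pmatrix}I&\tilde X\\-X^\top&I\end{pmatrix}.$$
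Expansion in principal minors and the Cauchy–Binet formula give
$$\det\Phi=\det(I+X^\top\tilde X)=\sum_{|R|=|S|}\det X_{R,S}\,\det\tilde X_{R,S}.$$
The right side has one term $\pm e^{B(\omega'(\mathcal M)+\omega'(\mathcal M'))}$ for each ordered pair of matchings that cover the same vertices.

The pair $(\mathcal M^*,\mathcal M^*)$ gives a term of magnitude at least 2. Its two permutation signs cancel, so it is negative exactly when $\mathcal M^*$ contains the marked edge. Every other term is smaller by a factor of at least $e^B$. There are at most $4^g$ terms, and $4^ge^{-B}<1/2$. ∎

### 4.5 Circuit Complexity Lower Bound for Exact FlowAR

**Theorem 4.6.** For every $\Delta\ge1$, Match on inputs of length $m$ reduces to exact evaluation of one output entry of $\mathcal F_{3\Delta+1}$ at resolution
$$n=2^{O(\Delta+m^{1/\Delta}\log m)}.$$
The reduction uses space $O(\log n)$ and produces integers with $O(m+\log n)$ bits. For constant $\Delta$, this is $\mathrm{polylog}(n)$ bits. For greedy matching, every input entry is an $O(\log n)$-bit floating-point number in the format of [CGK+25].

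*Proof.* Lemmas 4.5 and 3.5 give a product of $d_0=O(m)$ matrices of order $w=O(m^2)$. Let $r\ge2$ be least with $r^\Delta\ge\max\{d_0,m\}$, and pad the product with identity matrices. Then $r=O(m^{1/\Delta})$ and $r^\Delta=O(2^\Delta m)$.

Apply Lemma 4.4, and then Lemma 4.3 with the least admissible $\Lambda$. The designated output entry is $-1$ on yes-instances and $1$ on no-instances. The resolution $n=2^{3\Delta}M$ obeys the stated bound, and $\log\Lambda=O(m+\log n)$. Since $n\ge2^r$, we also have $m\le(\log n)^\Delta$.

Groups, sources and labels are obtained by arithmetic on indices of $O(\log n)$ bits. The numbers $B$, $H$ and $\Lambda$ are powers of two. So the input can be written in space $O(\log n)$.

For greedy matching, every initial value is zero or a power of two. Each entry is then an $O(\log n)$-bit integer times $2^{O(m+\log n)}$, and $m\le n$. This proves the last claim. ∎

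**Corollary 4.7.**

1. Exact evaluation of $\mathcal F_K$ with $K=O(\log n)$, and hence $c=O(\log^2n)$, is $\mathsf{CC}$-hard under logspace reductions. It is not in $\mathsf{NC}$ unless $\mathsf{CC}\subseteq\mathsf{NC}$.
2. Fix $\Delta$. If exact evaluation of $\mathcal F_{3\Delta+1}$ is in uniform $\mathsf{TC}^0$, or even in logarithmic space, then Match is in $\mathsf{DSPACE}(m^{1/\Delta}\log m)$.
3. Under Hypothesis 3.4, some fixed FlowAR model, with constantly many scales and channels and weights in $\{0,\pm1\}$, cannot be exactly evaluated in uniform $\mathsf{TC}^0$.

*Proof.* For Part 1, take $\Delta=\lceil\log m\rceil$, so that $n=\mathrm{poly}(m)$. For Part 2, compose the evaluator with the reduction, recomputing each input bit when it is needed. This uses space $O(\log n)$. For Part 3, take $\Delta>1/\varepsilon$. ∎

For example, a uniform $\mathsf{TC}^0$ bound for the single ten-scale model $\mathcal F_{10}$ would lower the space exponent for greedy matching from $1/2$ to $1/3$. Such a bound for every constant $K$ would give $\mathsf{CC}\subseteq\bigcap_{\varepsilon>0}\mathsf{DSPACE}(m^\varepsilon)$.

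### 4.6 The Role of the Flow-Matching Layer

The following adaptation of [Chi25, Theorem 14] shows that the hardness depends on the last normalization.

**Proposition 4.8.** Let $c\le\mathrm{poly}(n)$, and let the weights, time steps, input and noise be rationals with $\mathrm{poly}(n)$ bits. Suppose every token entering $\mathsf{LN}$ has variance at least $2^{-\mathrm{poly}(n)}$. Then exact evaluation has uniform threshold circuits of depth $O(K)$ and size $\mathrm{poly}(n)$.

*Proof.* A scale raises the largest magnitude to at most a constant power and multiplies it by $2^{\mathrm{poly}(n)}$. Since $2^K\le2n$, all activations and logits are at most $2^{\mathrm{poly}(n)}$.

Within distance $2^{-\mathrm{poly}(n)}$ of its exact input, each of the $O(K)$ layers is therefore $2^{\mathrm{poly}(n)}$-Lipschitz. For $\mathsf{LN}$ this uses the variance bound. The $p$-bit floating-point version of a layer adds error at most $2^{\mathrm{poly}(n)-p}$. So some $p=\mathrm{poly}(n)$ gives total error below $1/2$. Section 4 of [CGK+25] simulates each floating-point scale in constant depth. ∎

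Deleting the last flow-matching layer of $\mathcal F_K$ thus moves exact evaluation into $\mathsf{TC}^0$ for constant $K$, and into $\mathsf{TC}^1$ in general. Cao et al. asked whether flow matching adds expressive power to the autoregressive backbone. For their real-valued model, under our hypotheses, it does. The gain comes from the normalization inside that layer, and any other exact sign test would give it too.

**Remark 4.9.** Up to that sign test, $\mathcal F_K$ uses only softmax attention. Lemma 4.3 remains valid if older tokens are removed, or if residual connections are added, since each block is read once. So Corollary 4.7 also applies to the sign of the output of an ordinary exact softmax transformer on integer embeddings.

## 5 Limits of the Efficient Criteria

Section 5.1 writes orthogonality as a short cosine sum in constant dimension. Section 5.2 converts cosines into exponentials with small arguments. Section 5.3 proves the time lower bound.

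### 5.1 Orthogonality in Constant Dimension

Fix $C\ge1$ and $0<\gamma<1/2$, and let $N$ be large. Put $k=\lceil\gamma\log N\rceil$ and $\beta=\lceil C/\gamma\rceil$. All constants hidden in the exponents below are absolute.

**Lemma 5.1.** For $a,b\in\{0,1\}^{C\log N}$ there are vectors $x(a),\theta_{b,\nu}\in\mathbb Q^{2^\beta}$ and rationals $c_\nu$ such that
$$\Big|\sum_\nu c_\nu\cos\big(\pi\langle x(a),\theta_{b,\nu}\rangle\big)-\mathbf 1[a\perp b]\Big|\le\frac1{16N}.$$
There are $N^{O(\gamma\log(1/\gamma))}$ indices $\nu$, and the data for one $a$ or $b$ are computable in time of the same form. Moreover $x(0)=0$ and $\sum_\nu|c_\nu|\le N^{O(1)}$. All vector entries and inner products have magnitude at most $N^{O(\gamma)}$.

*Proof.* **Packing.** After padding with zeros, split $a$ and $b$ into blocks $a_i,b_i\in\{0,1\}^\beta$ for $i\in[k]$. For each pattern $v\in\{0,1\}^\beta$, define
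$$x(a)_v=\sum_{i=1}^k8^{i-1}\,\mathbf 1[a_i\not\perp v].$$
Set $\varphi_i=\pi\,8^{1-i}x(a)_{b_i}$, $y_i=\cos\varphi_i$ and $u_i=1-y_i^2$.

The number $\varphi_i/\pi$ is the sum of an even integer, the bit $\mathbf 1[a_i\not\perp b_i]$, and a fraction in $[0,1/7)$. Thus $u_i\le1/2$, and $y_i>0$ exactly when $a_i\perp b_i$. Therefore
$$\mathbf 1[a\perp b]=\prod_{i=1}^k\frac{1+y_i(1-u_i)^{-1/2}}2.$$

**Truncation.** Following [She13], expand this product as a power series in the $u_i$. Discard the terms of total degree above $D=k+\lceil2\log(16N)\rceil$.

The series for $(1-u)^{-1/2}$ has coefficients in $[0,1]$. If we replace each $y_i$ by $|y_i|$ and each $u_i$ by $3u_i/2$, every factor is at most $3/2$. So the discarded terms sum in absolute value to at most $(3/2)^k(2/3)^D\le1/(16N)$.

**Counting frequencies.** What remains is a fixed rational polynomial in the $\cos\varphi_i$ of degree at most $E=2D+k=O(\log N)$. Write it as $\sum_\nu c_\nu\cos\langle\nu,\varphi\rangle$ over $\nu\in\mathbb Z^k$ with $\|\nu\|_1\le E$. The number of such $\nu$ is at most
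$$2^k\binom{E+k}k=N^{O(\gamma\log(1/\gamma))}.$$
Both $\cos\varphi$ and $\sin^2\varphi$ have Fourier $\ell_1$-norm 1, so $\sum_\nu|c_\nu|\le\binom{D+k}k$. The coefficients are found by multiplying the $k$ truncated factors one at a time.

Finally, let $\theta_{b,\nu}=\sum_i\nu_i8^{1-i}\mathbf e_{b_i}$, where $\mathbf e_v$ is a standard basis vector. Then $\langle\nu,\varphi\rangle=\pi\langle x(a),\theta_{b,\nu}\rangle$. All entries and inner products are at most $E8^k$ in magnitude. ∎

### 5.2 Cosines from Small Logits

**Lemma 5.2.** Let $Z\ge1$ and $0<\eta<1/2$. For some $G=O(Z+\log(1/\eta))$, one can compute in $\mathrm{poly}(G)$ time a number $\delta=4^{-\mathrm{poly}(G)}\le 4^{-G}$ and rationals $g_0,\dots,g_G$ such that
$$\Big|\sum_{\tau=0}^Gg_\tau e^{\delta\tau z}-\cos\pi z\Big|\le\eta\qquad\text{for }|z|\le Z.$$

*Proof.* Truncate the Taylor series of $\cos\pi z$ at degree $G$, and round its coefficients to $\mathrm{poly}(G)$ bits. This gives a polynomial $Q$ with error at most $\eta/2$ on $[-Z,Z]$. It is $2^{\mathrm{poly}(G)}$-Lipschitz on $[-2Z,2Z]$.

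When $\delta Z\le1$, we have $|(e^{\delta z}-1)/\delta-z|\le\delta Z^2$. So for a suitable $\delta=4^{-\mathrm{poly}(G)}$, the function $Q((e^{\delta z}-1)/\delta)$ has error at most $\eta$. Expand it in powers of $e^{\delta z}$. ∎

### 5.3 Nonexistence of a Subquartic Time Algorithm

**Theorem 5.3.** Assume SETH. For every $\varepsilon\in(0,1)$ there is a fixed one-scale FlowAR model, with $c=c(\varepsilon)$ channels and weights in $\{0,\pm1\}$, that cannot be exactly evaluated in $O(n^{4-\varepsilon})$ time. This holds when the input entries have at most $n^\varepsilon$ bits and all inputs, queries, keys, values and logits lie in $[-1,1]$.

*Proof.* Take $C$ from Lemma 3.6 for $\varepsilon/4$, and let $\mathcal A,\mathcal B$ be the two sets of vectors. Apply Lemma 5.1. Then apply Lemma 5.2 with $Z=N^{O(\gamma)}$ and $\eta=N^{-O(1)}$, so that $G=N^{O(\gamma)}$. For all $a$ and $b$,
$$\Big|\sum_{\nu,\tau}c_\nu g_\tau\,e^{\delta\tau\langle x(a),\theta_{b,\nu}\rangle}-\mathbf 1[a\perp b]\Big|\le\frac1{8N}.\tag{5}$$

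The model has $2^\beta$ query channels, $2^\beta$ key channels, one value channel and one unused channel. Its attention matrices select these channels. Its FFN is the identity, and its flow-matching layer takes the sign of the value channel.

Let $V\ge1$ be the least power of two that bounds every $|c_\nu g_\tau|$. Create the following tokens, with all unspecified entries zero:

- for each $a\in\mathcal A$, a token with query $\sqrt\delta\,x(a)$;
- for each $b\in\mathcal B$, $\nu$ and $\tau$, a token with key $\sqrt\delta\,\tau\theta_{b,\nu}$ and value $c_\nu g_\tau/V$;
- one token with value $-1/(2V)$;
- zero tokens to complete an $n\times n$ grid.

Since $\delta$ is exponentially small in $G$, all entries and logits lie in $[-1,1]$.

By (5), the attention numerator at the token of $a$ is within $1/(8V)$ of
$$\big(|\{b\in\mathcal B:a\perp b\}|-\tfrac12\big)/V.$$
The denominator is positive. The other tokens have zero query and behave like $a=0$, so no attention output vanishes. By Lemma 4.1, the first output channel at $a$ is $1$ if $a$ has an orthogonal partner and $-1$ otherwise.

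Both $n^2$ and the construction time are $N^{1+O(\gamma\log(1/\gamma))}$, and the entries have $N^{O(\gamma)}$ bits. Choose $\gamma$ small enough in terms of $\varepsilon$. Then the entries have at most $n^\varepsilon$ bits, and an $O(n^{4-\varepsilon})$-time evaluator decides the instance in $O(N^{2-\varepsilon/4})$ time. This contradicts Lemma 3.6. ∎

These instances meet the channel and entry conditions of [CGK+25, Theorem 5.8]. Under SETH, the normalization assumption in their Lemma D.7 therefore cannot be dropped, even if the running time may depend polynomially on the bit length of an entry.

## 6 Conclusion

Under the stated hypotheses, both upper bounds for FlowAR fail for the real-valued model. Exact attention can evaluate a determinant whose leading term encodes a greedy matching, and it can count orthogonal vectors with bounded entries in constant dimension. In both cases, one normalization makes the answer visible at constant accuracy.

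We have not shown $\mathsf P$-hardness or an unconditional separation from $\mathsf{TC}^0$. It also remains open whether exact evaluation is in $\mathsf{TC}^0$ when the number of scales is constant and all logits are polynomially bounded.
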